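\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large The Continuous Bomber Problem Has No Elementary Solution Beyond Three Times the Spend-It-All Boundary}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} In the doubly-continuous Bomber Problem with survival function $1-(1-u)e^{-y}$, the optimal allocation $K(x,t)$ and the optimal survival probability $P(x,t)$ are known in closed form for $x\le 2f_u(t)$, where $f_u$ is the spend-it-all boundary. We show, for every $0\le u<1$, that the known formulas hold up to $3f_u(t)$ and that no elementary formula goes further. For all but countably many $t$, on no interval beyond $3f_u(t)$ does $P(\cdot,t)$ satisfy an algebraic differential equation, and on no such interval is $K(\cdot,t)$ elementary or even Liouvillian. An implicit formula gives $K$ up to a further explicit boundary. Beyond it, for the same values of $t$, $K(\cdot,t)$ satisfies no algebraic differential equation either.}

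\section{INTRODUCTION}

In the Bomber Problem of Klinger and Brown (1968), an aircraft carrying an amount $x$ of ammunition must survive for a time $t$, during which enemies arrive as a Poisson process of rate 1. By firing an amount $y$ at an enemy it survives that encounter with probability
$$a(y)=1-(1-u)e^{-y},$$
where $0\le u<1$ is fixed. We take both $x$ and $t$ to be continuous. The optimal survival probability is then the unique continuous solution of
\begin{equation}\label{dp}
P(x,t)=e^{-t}\left(1+\int_0^t\max_{0\le y\le x}a(y)P(x-y,s)e^s\,ds\right),
\end{equation}
and the iterates of this equation from any continuous starting function converge to $P$ (Bartroff, Goldstein, Rinott, and Samuel-Cahn, 2010, Corollary 2.2). The optimal allocation $K(x,t)$ is the least $y$ maximizing $a(y)P(x-y,t)$.

Let
$$B(t)=\int_0^te^{us}ds\quad\mbox{and}\quad f_u(t)=\log(1+1/B(t)).$$
Bartroff (2011, Theorem 2.1) proved that
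\begin{equation}\label{sia}
K(x,t)=x\quad\mbox{and}\quad e^tP(x,t)=1+B(t)a(x)\quad\mbox{for }x\le f_u(t).
\end{equation}
He also solved (\ref{dp}) for $f_u(t)<x\le2f_u(t)$, where $K=(x+f_u(t))/2$. Earlier, Bartroff, Goldstein, and Samuel-Cahn (2010, Theorem 3.1) had shown that $K\sim x/j+(j-1)|\log t|/2$ when $t\to0$ and $x/|\log t|$ tends to a limit in $(\binom j2,\binom{j+1}2]$. The two exact formulas match the cases $j=1,2$. This suggests that the second should hold up to $3f_u(t)$, and that a sequence of further formulas might follow.

In this paper we confirm the first suggestion and refute the second. Theorem~\ref{thm:exact} extends Bartroff's solution to $3f_u(t)$, and gives $K$ implicitly up to an explicit boundary $h_u(t)$. Our main results, Theorems~\ref{thm:K} and \ref{thm:P}, show that both boundaries are sharp.

We use two standard notions of closed form. An analytic function on an interval is \emph{Liouvillian} if it is obtained locally from rational functions by finitely many algebraic operations, exponentiations and indefinite integrations. It is \emph{differentially algebraic} if it satisfies an equation $\Pi(x,y,y',\ldots,y^{(n)})=0$ with $\Pi$ a nonzero polynomial. Elementary functions are Liouvillian, and Liouvillian functions are differentially algebraic. The last class also contains the Lambert, Bessel, hypergeometric and elliptic functions, and is closed under composition and inversion. For every $u$ and all but countably many $t$ we obtain the following picture, in which each negative entry holds on every subinterval.
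\begin{center}\small
\begin{tabular}{l|l|l}
range of $x$&$K(\cdot,t)$&$P(\cdot,t)$\\\hline
$(0,3f_u(t))$&piecewise elementary&piecewise elementary\\
$(3f_u(t),h_u(t))$&differentially algebraic, not Liouvillian&not differentially algebraic\\
$(h_u(t),\infty)$&not differentially algebraic&not differentially algebraic
\end{tabular}
\end{center}
We do not know whether any exceptional $t$ exist. The results do not exclude integrals in which $x$ is a parameter; indeed Theorem~\ref{thm:exact} and (\ref{dp}) give $P$ as such an integral in the middle range.

The proof of Theorem~\ref{thm:K} follows the method of Rosenlicht (1969) for transcendental equations. For Theorem~\ref{thm:P} we use the theorem of Ostrowski (1946) on algebraic relations among integrals, which turns a differential equation for an integral into a linear identity for its integrand. Reductions of this kind are well known; see Hardouin and Singer (2008), and Arreche (2013) for the incomplete gamma function. The work here lies in ruling out the linear identity, and in carrying the conclusion to all larger $x$, where no formula for the integrand is available.

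The conjecture of Klinger and Brown that $K$ increases with $x$ is false when time and ammunition are discrete (Kamihigashi, 2017). In our setting Theorem~\ref{thm:exact} gives it for $x\le h_u(t)$. We neither assume nor prove it beyond that point.

\section{RESULTS}

Fix $0\le u<1$ and write $v=1-u$ and $f=f_u$. The word ``interval'' means a nonempty open interval. With $F=e^tP$, equation (\ref{dp}) reads
\begin{equation}\label{FH}
F(x,t)=1+\int_0^tH(x,s)\,ds,\qquad H(x,t)=\max_{0\le z\le x}a(x-z)F(z,t).
\end{equation}
A \emph{maximizer} at $(x,t)$ is a $z$ attaining this maximum, that is, an optimal amount to hold back. The decreasing function $a'/a$ has inverse
$$\kappa(p)=\log\big(v(1+p)/p\big).$$

\subsection{The exact solution}

Put $w=e^{-z/2}$ and $r=e^{-f(t)/2}$, so that $r^2=B/(1+B)$. Differentiation gives
\begin{equation}\label{mu}
1+B=\frac1{1-r^2},\qquad(1+B)\,dt=\mu(r)\,dr,\qquad\mbox{where }\ \mu(\rho)=\frac{2\rho}{(1-\rho^2)^2(1-v\rho^2)}.
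\end{equation}
For $f(t)\le z\le3f(t)$ define
\begin{equation}\label{Q}
Q(z,t)=\frac{1-vw^4}{1-w^2}+\int_w^r(1-vw\rho)^2\mu(\rho)\,d\rho,\qquad\Phi(z,t)=z+\kappa(Q_z/Q),
\end{equation}
and let $h(t)=h_u(t)=\Phi(3f(t),t)$. The function $Q$ is Bartroff's formula for $e^tP$ after the substitution (\ref{mu}). It is elementary, since the integrand is rational.

\begin{theorem}\label{thm:exact}
Let $t>0$. For $f(t)\le x\le3f(t)$,
$$K(x,t)=(x+f(t))/2\quad\mbox{and}\quad P(x,t)=e^{-t}Q(x,t).$$
The function $\Phi(\cdot,t)$ maps $[f(t),3f(t)]$ onto $[3f(t),h(t)]$, with $4/3\le\Phi_z\le2$. For $3f(t)\le x\le h(t)$ we have $K(x,t)=x-z$, where $z$ solves $\Phi(z,t)=x$.
\end{theorem}

\noindent\textit{Proof.} For a positive function $G$ with $G_x>0$, let $k_G=\kappa(G_x/G)$. Then
\begin{equation}\label{sign}
\frac{\partial}{\partial z}\,a(x-z)G(z,t)\quad\mbox{has the sign of}\quad x-z-k_G(z,t).
\end{equation}
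We enlarge the region where $F$ is known in two steps, $j=1,2$. Let $\lambda_1=1$ and $\lambda_2=1/3$. The hypothesis for step $j$ is that $\ell_j\ge f$ is continuous and strictly decreasing, and that on $\Omega_j=\{t>0,\ 0\le x\le\ell_j(t)\}$ the function $k=k_F$ is continuous, nonincreasing in $t$, and continuously differentiable in $x$ with $\lambda_j\le k_x\le1$. By (\ref{sia}) this holds for $j=1$, with $\ell_1=f$ and $k=x+f$.

Let $\ell_{j+1}(t)=\ell_j(t)+k(\ell_j(t),t)$, which is again continuous and strictly decreasing. On $\Omega_{j+1}$ let $\hat z=0$ if $x\le f(t)$, and otherwise let $\hat z\le\ell_j(t)$ solve $\hat z+k(\hat z,t)=x$. Put
$$y=x-\hat z,\qquad\hat H=a(y)F(\hat z,t),\qquad\hat F=1+\int_0^t\hat H(x,s)\,ds.$$
By (\ref{sign}), $\hat H=H$ and hence $\hat F=F$ on $\Omega_j$. The function $y$ is nonincreasing in $t$. Also $y_x=1$ for $x<f$, and $\lambda_j/(1+\lambda_j)\le y_x\le1/2$ for $x>f$.

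For $x>0$ put $q=\hat H_x/\hat H=(a'/a)(y)$, $A=q(1+q)$ and $p=\hat F_x/\hat F$. Since $q$ is nondecreasing in $t$, we have $0<p<q$, so $\delta=(q-p)^2/A<1$. Off the curve $x=f(t)$ we have $\hat H_{xx}=\hat H(q^2-Ay_x)$, so by dominated convergence $\hat F$ is twice continuously differentiable in $x$. Off the same curve,
$$\partial_t\big(\hat F_x^2/\hat F-\hat F_{xx}\big)=\hat HA(y_x-\delta),\qquad\partial_t\big(\hat F_x^2/\hat F+\hat F_x\big)=\hat HA(1-\delta).$$
Both differentiated expressions vanish at $t=0$, and their ratio is $\hat k_x$, where $\hat k=k_{\hat F}$. Therefore
\begin{equation}\label{avg}
\hat k_x(x,t)\quad\mbox{is a weighted average over $0<s<t$ of}\quad\frac{y_x-\delta}{1-\delta}(x,s).
\end{equation}
In particular $\hat k_x\le1$. For $x>f$ this gives $\hat k(x,t)\le\hat k(\hat z,t)+y=2y$. With $b=ve^{-y}$ it follows that $p/(1+p)\ge ve^{-2y}\ge b^2$. Since $q=b/(1-b)$ and $A=b/(1-b)^2$, we get
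$$q-p\le\frac b{1-b^2}\quad\mbox{and}\quad\delta\le\frac b{(1+b)^2}\le\frac14.$$
For $x<f$ the fraction in (\ref{avg}) equals 1. Hence $\hat k_x\ge1/3$ when $j=1$, and $\hat k_x\ge0$ when $j=2$.

In both cases (\ref{sign}) shows that $\hat z$ is the unique maximum point of $a(x-z)\hat F(z,t)$ on $[0,x]$. So $\hat F$ solves (\ref{FH}) on $\Omega_{j+1}$. This region contains $[0,x]\times(0,t]$ whenever it contains $(x,t)$, so Gronwall's inequality gives $\hat F=F$ there. In particular step 1 establishes the hypothesis for step 2.

In step 1 we have $\ell_2=3f$, and for $f\le x\le3f$ we have $y=(x+f)/2$ and $H=(1+B)(1-ve^{-x/2}r)^2$. Integrating from the time $s$ at which $f(s)=x$, using (\ref{sia}) and (\ref{mu}), gives $F=Q$. Thus $z+k=\Phi$ on $[f,3f]$ and $\ell_3=h$, and the remaining assertions follow.\qed

\subsection{The allocation function beyond $3f$}

We first record the structure of $Q$. Let
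$$M=\int_w^r\mu(\rho)\,d\rho,\qquad L=-2v\int_w^r\rho\mu(\rho)\,d\rho.$$
Since $(1-v\rho^2)\mu(\rho)$ is the derivative of $1/(1-\rho^2)$, expanding (\ref{Q}) gives
\begin{equation}\label{QML}
Q=\frac1{1-w^2}-\frac{vw^2r^2}{1-r^2}+(1+vw^2)M+wL.
\end{equation}
As $\mu$ is odd, its residues at $\pm v^{-1/2}$ are equal, while those of $\rho\mu(\rho)$ are opposite. The residue of $\rho\mu(\rho)$ at $v^{-1/2}$ is $-\sqrt v/u^2$ if $u>0$ and $1/8$ if $u=0$. A loop circling these two poles in opposite directions therefore has the following property:
\begin{equation}\label{loop}
\mbox{continuation along it, in $r$ or in $w$, fixes $M$ and adds a nonzero constant to $L$.}
\end{equation}
If $u=0$ then $M$ is rational in $(w,r)$. If $u>0$ then $\mu$ has residue $-v/u^2\ne0$ at $v^{-1/2}$.

The function $S=Q+2Q_z=Q-w\,\partial Q/\partial w$ is positive for $f<z<3f$, and by (\ref{QML}) it is rational in $w,r,M$. Write $\eta=ve^{-x}$. For $3f<x<h$ and $z$ the maximizer, Theorem~\ref{thm:exact} says that
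\begin{equation}\label{etaH}
\eta=\frac{w^2Q_z}{Q+Q_z}=w^2\,\frac{S-Q}{S+Q},\qquad H(x,t)=\frac{2Q^2}{S+Q},
\end{equation}
where $Q$ and $S$ are evaluated at $(z,t)$.

\begin{theorem}\label{thm:K}
For every $t>0$, $K(\cdot,t)$ is not Liouvillian on any subinterval of $(3f(t),h(t))$.
\end{theorem}

\noindent\textit{Proof.} Fix $t$. By partial fractions,
$$Q=Q_0(w)+(1+vw^2)L_0+wL_1,\qquad dL_i/dw=R_i(w),$$
where $Q_0$ is rational and regular at 0, and each $R_i$ is a sum of terms $c/(w-c')$ with $c'\ne0$. Here $R_1\ne0$. If $u>0$ then $R_0\ne0$. If $u=0$ we take $L_0=0$, and then $Q_0(0)=1+\int_0^r\mu>0$. By (\ref{etaH}),
\begin{equation}\label{rel}
\eta(Q+Q_z)=w^2Q_z,\qquad Q_z=-\frac w2\big(Q_0'+(1+vw^2)R_0+wR_1+2vwL_0+L_1\big).
\end{equation}
By (\ref{loop}) and (\ref{etaH}), $\eta$ has infinitely many branches as a function of $w$. So $\eta$ and $w$ are algebraically independent over $\C$.

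Suppose $K$ is Liouvillian. Then so are $w=e^{(K-x)/2}$, $L_0$ and $L_1$, as functions of $x$. They therefore lie in the top of a tower $E_0\subset\cdots\subset E_n$ of algebraically closed differential fields with constants $\C$, of the following form. The field $E_0$ is the algebraic closure of $\C(\eta)$, and $E_j$ is that of $E_{j-1}(\theta_j)$, where $\theta_j$ is transcendental over $E_{j-1}$ and either $\theta_j'$ or $\theta_j'/\theta_j$ lies in $E_{j-1}$. Take $n$ minimal. Since $w\notin E_0$, we have $n\ge1$. Write $E=E_{n-1}$ and $\theta=\theta_n$.

Let $X$ be the derivation of $E_n$ that vanishes on $E$ and has $X\theta=1$ if $\theta'\in E$, and $X\theta=\theta$ otherwise. Its kernel is $E$. It commutes with $d/dx$, because it does so on $E$ and on $\theta$. Hence $\gamma_i=XL_i-R_i(w)Xw$ has derivative zero, so $\gamma_i\in\C$. In the function field $E(\theta,w,L_0,L_1)$ of one variable over $E$, this is the identity of differentials
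\begin{equation}\label{forms}
dL_i=R_i(w)\,dw+\gamma_i\,d\theta/X\theta.
\end{equation}

If $X\theta=\theta$, the right side of (\ref{forms}) has only simple poles. So $L_i$ has no poles and lies in $E$. By minimality $w\notin E$, so (\ref{rel}) is an identity between rational functions of $w$ over $E$. Setting $w=0$ gives $Q_0(0)+L_0=0$, which is false both for $u>0$ and for $u=0$.

If $X\theta=1$, then $R_1(w)\,dw$ is exact. This forces $w\in E$, since otherwise there would be a nonzero residue at a place where $w$ equals a pole of $R_1$. So $XL_i=\gamma_i$, and by minimality these are not both zero. Applying $X$ to (\ref{rel}) gives
$$\eta\,(\gamma_0+\gamma_1w/2)=-w^2(\gamma_0vw^2+\gamma_1w/2),$$
contradicting the algebraic independence of $\eta$ and $w$.\qed

\subsection{The survival probability beyond $3f$}

\begin{theorem}\label{thm:P}
There is a countable set $N$, depending on $u$, such that for every $t>0$ outside $N$:
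\begin{enumerate}
\item[(i)] $P(\cdot,t)$ is not differentially algebraic on any subinterval of $(3f(t),\infty)$;
\item[(ii)] $K(\cdot,t)$ is not differentially algebraic on any subinterval of $(h(t),\infty)$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first is the obstruction in the region $3f<x<h$. The other two move a differential equation from any larger $x$ down into that region.

Consider the fields $\cE=\C(w,r,M)$ and $\cF=\cE(L)$ of functions of $(z,t)$ on $\{f<z<3f\}$. By (\ref{mu}) both are closed under $\partial_z$ and $\partial_t$. We regard $\eta$ and $H$ as elements of $\cF$ by (\ref{etaH}). The partial derivatives in the coordinates $(x,t)$, where $x=\Phi(z,t)$, act on $\cF$ as
$$D_x=-(\eta/\eta_z)\,\partial_z,\qquad D_t=\partial_t-(\eta_t/\eta_z)\,\partial_z.$$

\begin{lemma}\label{lem:tel}
Let $c_0,\ldots,c_n,G\in\cF$ satisfy $D_tc_i=0$ for all $i$ and
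\begin{equation}\label{tel}
\sum_{i=0}^nc_i\,D_x^iH=D_tG.
\end{equation}
Then all the $c_i$ are zero.
\end{lemma}

\noindent\textit{Proof.} \textit{Step 1: the kernel of $D_t$ in $\cF$ is $\C(\eta)$.} By (\ref{loop}), $L$ is transcendental over $\cE$, and $L_t\notin\partial_t\cE$. Also, an element of $\cE$ killed by $\partial_t$ lies in $\C(w)$. This is clear if $u=0$. If $u>0$, a loop in $r$ around $v^{-1/2}$ shifts $M$ and fixes the element, which is thus a periodic rational function of $M$ and so is free of $M$.

Expand elements of $\cF$ in descending powers of $L$, with coefficients in $\cE$. By (\ref{QML}) and (\ref{etaH}),
$$\eta=-w^2+2wS/L+\cdots,\qquad\eta_t/\eta_z=2S_t/(wL)+\cdots.$$
Let $c=e_0L^m+e_1L^{m-1}+\cdots$, with $e_0\ne0$, satisfy $D_tc=0$. The coefficient of $L^m$ gives $\partial_te_0=0$, so $e_0\in\C(w)$. The coefficient of $L^{m-1}$ then gives
$$\partial_t\big(me_0L+e_1-2S\,\partial_ze_0/w\big)=0,$$
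so $m=0$. Thus $c\mapsto e_0$ embeds the field $\ker D_t$ in $\C(w)$, and it sends $\eta$ to $-w^2$. The image is $\C(w^2)$ or $\C(w)$. In the second case $-\eta$ would be a square in $\cF$, which is impossible because it has degree one as a rational function of $L$. Hence $\ker D_t=\C(\eta)$.

Suppose from now on that the $c_i$ are not all zero. After multiplying (\ref{tel}) by an element of $\C(\eta)$, we may assume that they are polynomials $c_i(\eta)$ which do not all vanish at $\eta=0$.

\smallskip
\textit{Step 2: a scaling limit.} For $\eps\ne0$, the substitution $L\mapsto L+1/\eps$ is an automorphism of $\cF$ commuting with $\partial_z$ and $\partial_t$. So (\ref{tel}) remains true, with the same polynomials $c_i$ and some other $G$, when $Q$ is replaced by $Q+w/\eps$ in the definitions of $\eta,H,D_x,D_t$. The function $S$ is unchanged.

Continue this identity analytically, moving $w$ along the real axis to 0, and moving $r$ along the real axis to 0 and then up the imaginary axis to $\infty$. Along this path $t$ decreases to the point $t_*<0$ where $B(t_*)=-1$. Since $B'(t_*)=v\ne0$, $t-t_*$ is a holomorphic function of $r^{-2}$ with a simple zero at the origin. The functions $M,L,Q,S$ are holomorphic in $(w,1/r)$ near $(0,0)$. By (\ref{mu}) and (\ref{QML}), at $w=0$ both $Q$ and $S$ equal
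$$\phi(t)=1+\int_0^t(1+B(s))\,ds.$$
On $\R$ the function $\phi$ has $\phi''>0$, and its minimum is
$$\phi_*=\phi(t_*)=1-\int_{-1}^0\frac{1+B}{1+uB}\,dB>0.$$

Put $w=\eps W$. The modified functions $\eta$ and $H$ satisfy
$$\frac{\eta}{\eps^2}=-\frac{W^3}{2\phi+W}+O(\eps),\qquad H=\frac{2(\phi+W)^2}{2\phi+W}+O(\eps),$$
and both left sides extend holomorphically to $\eps=0$ where $2\phi+W\ne0$. Introduce $\beta$ and $s$ by $\eta=-\eps^2\beta^2$ and $W=-\beta s$. At $\eps=0$ the two relations become
\begin{equation}\label{limit}
\phi(t)=\beta\psi(s),\qquad H=-\frac{\beta(1+s^2)^2}{2s},\qquad\mbox{where }\ \psi(s)=\frac{s-s^3}2.
\end{equation}

\smallskip
\textit{Step 3: integration around a cycle.} On $(0,1)$ the function $\psi$ has one critical point, a nondegenerate maximum with value $\psi_*$. Let $\beta_*=\phi_*/\psi_*$. Near the two critical points take holomorphic coordinates $\tau$ and $\xi$ with $\phi=\phi_*+\tau^2$ and $\psi=\psi_*-\xi^2$. The first equation in (\ref{limit}) has the solution
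$$\xi=i\tau\beta^{-1/2}\big(1-(\beta\psi_*-\phi_*)/\tau^2\big)^{1/2}.$$
Fix a small circle $|\tau|=\tau_0$, and then $\beta_0>\beta_*$ with $\beta_0\psi_*-\phi_*<\tau_0^2$. For complex $\beta$ near $\beta_0$ this solution is single-valued and nonzero near the circle, so $\psi'(s)\ne0$ there. The circle, traversed twice, lifts to a closed curve $\Gamma$ in the $r$-plane. By the implicit function theorem, the solution extends to a single-valued holomorphic solution $s(\eps,\beta,r)$ of $\eta/\eps^2=-\beta^2$, for $\eps$ near 0, $\beta$ near $\beta_0$ and $r$ near $\Gamma$.

For fixed small $\eps\ne0$ we may use $(\beta,r)$ as local coordinates. Then $D_x=-\frac12\beta\partial_\beta$, $D_t$ is differentiation in $t$ at fixed $\beta$, and $G$ is single-valued and meromorphic. For $\beta$ outside a discrete set, $G(\beta,\cdot)$ is meromorphic near $\Gamma$, and by (\ref{tel}) it has no poles there. So $\oint_\Gamma D_tG\,dt=0$. By continuity, for all $\beta$ near $\beta_0$,
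$$\sum_ic_i(-\eps^2\beta^2)\,\big(-\tfrac12\beta\partial_\beta\big)^i\oint_\Gamma H\,dt=0.$$
Letting $\eps\to0$, we find that the integral at $\eps=0$ is annihilated by the nonzero Euler operator $\sum_ic_i(0)(-\frac12\beta\partial_\beta)^i$.

To compute this integral for real $\beta$, shrink the circle onto the real segment $\{\phi(t)\le\beta\psi_*\}$. On its two sides, $s$ takes the two values in $(0,1)$ that solve $\phi(t)=\beta\psi(s)$. The derivative of $(1+s^2)^2/s$ is $3s^2+2-s^{-2}$, so the integral is $\pm\beta Y(\beta)$, where
$$Y(\beta)=\iint_{\{t\in\R,\ 0<s<1,\ \phi(t)\le\beta\psi(s)\}}(3s^2+2-s^{-2})\,ds\,dt.$$
The function $\phi/\psi$ is analytic and proper on $\R\times(0,1)$, and its only critical value is $\beta_*$. So $Y$ is analytic on $(\beta_*,\infty)$, and the Euler equation holds on that whole interval. Thus $Y$ is a finite linear combination of functions $\beta^\alpha(\log\beta)^m$. Consequently, for large $\operatorname{Re}\sigma$,
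\begin{equation}\label{mellin}
Z(\sigma)=\sigma\beta_*^\sigma\int_{\beta_*}^\infty Y(\beta)\beta^{-\sigma-1}d\beta\quad\mbox{is a rational function of $\sigma$.}
\end{equation}

\smallskip
\textit{Step 4: $Z$ is not rational.} By Fubini's theorem, $Z=\beta_*^\sigma I_1I_2$ for $\operatorname{Re}\sigma>1$, where
$$I_1(\sigma)=\int_\R\phi(t)^{-\sigma}dt,\qquad I_2(\sigma)=\int_0^1(3s^2+2-s^{-2})\psi(s)^\sigma ds.$$
Substituting for $s^2$ expresses $I_2$ by three beta integrals, which combine to
$$I_2(\sigma)=-2^{-\sigma}\,\frac{\Gamma((\sigma-1)/2)\,\Gamma(\sigma+1)}{\Gamma((3\sigma+3)/2)}.$$
This vanishes at $\sigma=1/3-2m$ for $m=1,2,\ldots$.

The function $I_1$ continues meromorphically to $\C$ with all its poles in $\frac12\mathbb Z$. Indeed, if $u=0$ then $\phi=(1+(t+1)^2)/2$ and $I_1=2^\sigma\sqrt\pi\,\Gamma(\sigma-1/2)/\Gamma(\sigma)$. If $u>0$ then $\phi=u^{-2}e^{ut}+l(t)$, where $l(t)=1-u^{-2}-vt/u$. As $t\to-\infty$, the difference $\phi^{-\sigma}-l^{-\sigma}$ is exponentially small, locally uniformly in $\sigma$, so this end contributes a pole only at $\sigma=1$. As $t\to+\infty$, expand
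$$\phi^{-\sigma}=u^{2\sigma}e^{-\sigma ut}\big(1+u^2l(t)e^{-ut}\big)^{-\sigma}$$
to $m$ terms by the binomial theorem. These terms are polynomials in $t$ times $e^{-(\sigma+j)ut}$, $0\le j<m$, and contribute poles only at $\sigma=-j$. The remainder contributes a function holomorphic for $\operatorname{Re}\sigma>-m$.

So the continuation of $Z$ has infinitely many zeros. It is negative for real $\sigma>1$, so it is not identically zero. This contradicts (\ref{mellin}).\qed

\bigskip

We will use a standard fact: an analytic function $y$ is differentially algebraic if and only if $\Q(y,y',y'',\ldots)$ has finite transcendence degree over $\Q$. In that case $y$ satisfies an equation $\Pi(y,\ldots,y^{(n)})=0$ with $0\ne\Pi\in\Q[Y_0,\ldots,Y_n]$. By minimizing $n$, and then the degree in $Y_n$, we may assume that $\partial\Pi/\partial Y_n$ does not vanish identically along $y$.

\begin{lemma}\label{lem:time}
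There is a countable set $N_0$ with the following property. If $t>0$ is outside $N_0$ and $F(\cdot,t)$ is differentially algebraic on an interval, then $H(\cdot,t)$ is differentially algebraic on a subinterval.
\end{lemma}

\noindent\textit{Proof.} Take an interval $J\subset(0,\infty)$ with rational endpoints, a rational $x_0\in J$, and $\Pi\in\Q[Y_0,\ldots,Y_n]$. Let $T$ be the set of $t>0$ for which $F(\cdot,t)$ is an analytic solution of $\Pi=0$ on $J$ with $\partial\Pi/\partial Y_n\ne0$ at $x_0$. By (\ref{FH}), $F$ is strictly increasing in each variable for $x,t>0$, so we may assume $n\ge1$. The set
$$\big\{\big(t,F(x_0,t),\ldots,\partial_x^nF(x_0,t)\big):t\in T\big\}\subset\R^{n+2}$$
has only countably many isolated points. Let $N_0$ consist of their first coordinates, over all choices of $(J,x_0,\Pi)$.

Now let $t$ be as in the lemma. Then $t\in T$ for some choice with $J$ inside the given interval. So there are $t_k\in T\setminus\{t\}$ whose points in the above set converge to that of $t$. Near the limit, the equation $\Pi=0$ can be solved analytically for $y^{(n)}$. Let $U(x,\theta)$ be the solution of the resulting equation with initial data $\theta\in\R^n$ at $x_0$. It is jointly analytic. On a fixed interval around $x_0$ we have $F(\cdot,t)=U(\cdot,\theta)$ and, for large $k$, $F(\cdot,t_k)=U(\cdot,\theta_k)$, where $\theta_k\to\theta$ and $\theta_k\ne\theta$.

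Along a subsequence, $(\theta_k-\theta)/|\theta_k-\theta|$ converges to a unit vector. Then
$$\frac{F(\cdot,t_k)-F(\cdot,t)}{|\theta_k-\theta|}\to V,\qquad\frac{F(\cdot,t_k)-F(\cdot,t)}{t_k-t}\to H(\cdot,t),$$
where $V$ is the solution of the linearized equation with that unit vector as initial data. Since $V\not\equiv0$, $H(\cdot,t)$ is a constant multiple of $V$. So it is analytic and satisfies
$$\sum_{i=0}^n\frac{\partial\Pi}{\partial Y_i}(F,\ldots,\partial_x^nF)\,\partial_x^iH=0,$$
with nonzero leading coefficient. Its derivatives therefore generate a field of finite transcendence degree.\qed

\begin{lemma}\label{lem:down}
Fix $t>0$. The function $H(\cdot,t)$ is locally Lipschitz on $(0,\infty)$, and $K(\cdot,t)>0$ there. For every $\bar x>h(t)$ there is $\Delta>0$ with the following property. If $H(\cdot,t)$ is differentially algebraic on an interval $J\subset(h(t),\bar x)$, then $F(\cdot,t)$ is differentially algebraic on a subinterval of $(3f(t),\sup J-\Delta)$.
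\end{lemma}

\noindent\textit{Proof.} We first show that, at all times, every maximizer at $x>0$ satisfies $z<x$. This is clear if $u=0$. If $u>0$, let $\gamma=v/u$, so that $e^{-\gamma y}a(y)$ is nonincreasing. If $G>0$ and $e^{-\gamma x}G(x)$ is nonincreasing, then so is $e^{-\gamma x}\max_za(x-z)G(z)$. Iterating (\ref{FH}) from the constant 1 therefore shows that $e^{-\gamma x}(F-1)$ is nonincreasing in $x$. Hence
$$a(y)F(x-y,t)\ge a(y)\big(1+e^{-\gamma y}(F(x,t)-1)\big).$$
Equality holds at $y=0$, where the right side has derivative $v>0$. So $y=0$ is not optimal.

The set of pairs $(x,z)$ with $z$ a maximizer is closed. So there is $\Delta>0$ such that $x-z\ge\Delta$ for all maximizers with $h(t)\le x\le\bar x$. For the same reason, near any $x_0>0$ the maximum in (\ref{FH}) may be taken over a fixed set $[0,z_0]$ with $z_0<x_0$. Since $a(x-z)$ is affine in $e^{-x}$, it follows that $H$ is a convex function of $e^{-x}$ for $x>0$. In particular it is locally Lipschitz. This applies at all times, so $F$ is convex in $e^{-x}$ too.

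Thus the left derivative of $F$ in $x$ is at most its right derivative. At a maximizer $0<z<x$ the opposite inequality holds. So $F$ is differentiable at $z$, and $x=z+k_F(z,t)$. In particular a given $z>0$ is a maximizer for at most one $x$. By the proof of Theorem~\ref{thm:exact}, $0<z\le3f$ implies $x\le h$, and by (\ref{sign}), $z=0$ implies $x\le f$. Hence every maximizer at a point $x>h$ exceeds $3f$.

Now let $x\in J$ have maximizer $z$. The function $x'\mapsto H(x',t)-a(x'-z)F(z,t)$ has a local minimum at $x$. Since $a+a'=1$, this gives
$$z=x-\kappa(H_x/H),\qquad F(z,t)=H+H_x.$$
So $z=z(x)$ is analytic and injective on $J$, and on a subinterval $z'\ne0$. On the image of that subinterval, $F(\cdot,t)$ is analytic. The field $\Q(H,H_x,\ldots)$ contains $z'$ and $F(z(x),t)$, and so by the chain rule it contains every $(\partial_z^iF)(z(x),t)$. Hence $F(\cdot,t)$ is differentially algebraic on the image, which lies in $(3f(t),\sup J-\Delta)$.\qed

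\bigskip

\noindent\textit{Proof of Theorem~\ref{thm:P}.} For fixed $t$, $P$ is a constant multiple of $F$. Let $N_1$ be the set of $t$ for which $F(\cdot,t)$ is differentially algebraic on a subinterval of $(3f(t),h(t))$. We claim that $N_1$ is countable.

If not, there are an open rectangle $J\times T\subset\{3f<x<h\}$ with rational corners and a nonzero $\Pi\in\Q[Y_0,\ldots,Y_n]$ such that $F(\cdot,t)$ is an analytic solution of $\Pi=0$ on $J$ for uncountably many $t\in T$. Let $t_0$ be one of them. By Theorem~\ref{thm:exact}, $H$ is analytic on the rectangle, and hence so is $F(x,t)=F(x,t_0)+\int_{t_0}^tH(x,s)\,ds$. The equation $\Pi=0$ therefore holds on the whole rectangle. So the functions $y_i=D_x^iF$, $0\le i\le n$, are algebraically dependent over $\cF$, while $D_ty_i=D_x^iH\in\cF$.

We now apply Ostrowski's argument. Order monomials by total degree and then lexicographically. Among the nonzero $\Theta\in\cF[Y_0,\ldots,Y_n]$ vanishing at $(y_0,\ldots,y_n)$, choose one with least leading monomial and with leading coefficient 1. Let a dot denote $D_t$ applied to coefficients. The polynomial
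$$\dot\Theta+\sum_i(D_x^iH)\,\partial\Theta/\partial Y_i$$
also vanishes at $(y_0,\ldots,y_n)$ and involves only smaller monomials, so it is zero. Let $d\ge1$ be the degree of $\Theta$, and write $\Theta_m$ for its homogeneous parts. Then
$$\dot\Theta_d=0,\qquad\sum_i(D_x^iH)\,\partial\Theta_d/\partial Y_i=-\dot\Theta_{d-1}.$$
Taking the coefficient of a monomial that occurs in some $\partial\Theta_d/\partial Y_i$ gives an identity (\ref{tel}) with $D_tc_i=0$ and the $c_i$ not all zero. This contradicts Lemma~\ref{lem:tel} and proves the claim.

Let $N=N_0\cup N_1$ and $t\notin N$. Suppose that $F(\cdot,t)$ is differentially algebraic on a bounded interval $J\subset(3f(t),\infty)$. Since $t\notin N_1$, $J$ lies in $(h(t),\infty)$. By Lemmas~\ref{lem:time} and \ref{lem:down}, with $\bar x=\sup J$, there is another such interval whose right endpoint is smaller by at least $\Delta$. This can be repeated indefinitely with the same $\Delta$, which is absurd. So (i) holds.

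Suppose that $K(\cdot,t)$ is differentially algebraic on a bounded interval $J\subset(h(t),\infty)$. Then $q=(a'/a)(K)$ is analytic on $J$, and $q_x=-q(1+q)K_x$. As in the proof of Lemma~\ref{lem:down}, $H_x=qH$ wherever the locally Lipschitz function $H(\cdot,t)$ is differentiable. So $H(\cdot,t)$ is analytic and differentially algebraic on $J$. Lemma~\ref{lem:down} now contradicts (i), and (ii) follows.\qed

\bigskip

Together the three theorems identify where the problem has an elementary solution.

\begin{corollary}
Let $0\le u<1$, let $t>0$ lie outside the countable set $N$, and let $J\subset(0,\infty)$ be an interval. Each of $K(\cdot,t)$ and $P(\cdot,t)$ is elementary on some subinterval of $J$ if and only if $J$ meets $(0,3f_u(t))$. The function $K(\cdot,t)$ is differentially algebraic on some subinterval of $J$ if and only if $J$ meets $(0,h_u(t))$. In particular, neither $K$ nor $P$ is an elementary function of $(x,t)$ on any nonempty open subset of $\{x>3f_u(t)\}$.
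\end{corollary}

\noindent\textit{Proof.} The ``if'' parts follow from (\ref{sia}) and Theorem~\ref{thm:exact}, since the inverse of an elementary function is differentially algebraic. The ``only if'' parts follow from Theorems~\ref{thm:K} and \ref{thm:P}. Finally, every nonempty open set contains a segment $J\times\{t\}$ with $t\notin N$.\qed

\section*{REFERENCES}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Arreche, C. E. (2013). A Galois-Theoretic Proof of the Differential Transcendence of the Incomplete Gamma Function. \textit{Journal of Algebra} 389: 119--127.

Bartroff, J. (2011). A Proof of the Bomber Problem's Spend-It-All Conjecture. \textit{Sequential Analysis} 30. arXiv:1103.0309.

Bartroff, J., Goldstein, L., Rinott, Y., and Samuel-Cahn, E. (2010). On Optimal Allocation of a Continuous Resource Using an Iterative Approach and Total Positivity. \textit{Advances in Applied Probability} 42. arXiv:1103.0308.

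Bartroff, J., Goldstein, L., and Samuel-Cahn, E. (2010). The Spend-It-All Region and Small Time Results for the Continuous Bomber Problem. \textit{Sequential Analysis} 29. arXiv:1007.3025.

Hardouin, C. and Singer, M. F. (2008). Differential Galois Theory of Linear Difference Equations. \textit{Mathematische Annalen} 342: 333--377.

Kamihigashi, T. (2017). 41 Counterexamples to Property (B) of the Discrete Time Bomber Problem. \textit{Annals of Operations Research} 248: 579--588.

Klinger, A. and Brown, T. A. (1968). Allocating Unreliable Units to Random Demands. In \textit{Stochastic Optimization and Control}, H. F. Karreman, ed., pp.~173--209. New York: Wiley.

Ostrowski, A. (1946). Sur les relations alg\'ebriques entre les int\'egrales ind\'efinies. \textit{Acta Mathematica} 78: 315--318.

Rosenlicht, M. (1969). On the Explicit Solvability of Certain Transcendental Equations. \textit{Publications Math\'ematiques de l'IH\'ES} 36: 15--22.

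\endgroup

\end{document}
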